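# From Radius to Depth: A Sharp Trade-off for Subgraph GNNs on Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The GNN-AK framework of Zhao et al. (2022) applies a base GNN, the *kernel*, to every $k$-hop egonet, and repeats this for $L$ layers. Its cost is exponential in $k$ but only linear in $L$. We ask at what rate depth can replace radius, and answer the question on random $d$-regular graphs, for every fixed $d\ge3$. For $L\ge2$, the output identifies the graph up to isomorphism at the threshold
$$(L+1)\,k=\log_{d-1}(n\ln n),$$
which is sharp up to any diverging additive term. The threshold is the same for a root-marked message passing kernel and for a perfect isomorphism test. It extends the one-layer shotgun assembly theorem of Mossel and Sun to every depth. For constant $k$ we also find the exact limiting probability of identification. Finally, we show that the *context encoding* of GNN-AK⁺ is worth a doubling of depth: it moves the threshold to $(2L+1)k=\log_{d-1}n+O(\sqrt{\ln n})$. A single such layer needs egonets of only $n^{1/3+o(1)}$ nodes, while without it even a perfect kernel needs $n^{1/2+o(1)}$.

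## 1 Introduction

Message passing neural networks (MPNNs) are bounded by the 1-WL test, so they give the same output on all $d$-regular graphs of a given size. This failure motivates Subgraph-1-WL and its neural version GNN-AK (Zhao et al., 2022), which recolor each node by an encoding of its whole $k$-egonet.

How large must the egonets be? The standard guarantees on regular graphs use a radius of about $\frac12\log_{d-1}n$, which gives egonets of about $\sqrt n$ nodes. These guarantees use one round of subgraph encoding. GNN-AK, however, *iterates*: each layer sees egonets colored by the previous layer. Zhao et al. mostly use $k=3$ with several layers, and they study radius, depth and the context encoding empirically. To our knowledge, the rate of exchange between these resources has not been determined.

**Present Work.** We determine this rate for *identification*, where the output must separate the input from every non-isomorphic graph. Our contributions are as follows.

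- **A Sharp Radius–Depth Law.** The threshold is $(L+1)k=\log_{d-1}(n\ln n)$, over the whole range from two layers to constant radius.
- **Independence of the Kernel.** The positive results need only an MPNN kernel that knows the root. The negative results hold for a perfect kernel.
- **An Exact Limit at Constant Radius.** With enough depth, the only remaining obstruction is that every egonet may be a tree. For cubic graphs and $k=3$, its limiting probability is below $10^{-9}$.
- **The Value of Context.** To first order, the context encoding replaces $L$ by $2L$.

## 2 Related Work

Bollobás (1982) distinguished the nodes of a random regular graph by their distance sequences up to radius $(\frac12+\epsilon)\log_{d-1}n$. Li et al. (2020), Zhang & Li (2021) and Feng et al. (2022) prove guarantees at this radius for distance encoding, Nested GNNs and $K$-hop GNNs. The closest result to ours is by Mossel & Sun (2015). They show that the multiset of rooted egonets determines the graph at radius $\frac12\log_{d-1}(n\ln n)+O(1)$, and that this is tight. This is one layer with a perfect kernel. Proving identification through unique local views, and refuting it through an undetectable rewiring, are general strategies of Mossel & Ross (2019).

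The idea of starting a canonical labeling from short cycles appears in Kučera (1987). Isaev et al. (2026) show that, for sufficiently large $d$, 1-WL makes *any* nontrivial coloring of a random $d$-regular graph discrete within $2\,\mathrm{diam}+3$ rounds. They suggest that $(1+o(1))\,\mathrm{diam}$ rounds should suffice, and that their theorem should extend to all $d\ge3$. For fixed $d$, our proof gives both improvements for the particular coloring by short cycles. Frasca et al. (2022) and Zhang et al. (2023) compare subgraph GNNs in the worst case with unrestricted depth, and the latter show that aggregation across subgraphs adds power.

Our tools include switchings in the presence of short cycles (McKay et al., 2004) and breadth-first exposure (Bollobás & Fernandez de la Vega, 1982).

## 3 General Framework and Theory

Fix $d\ge3$. Let $G$ be a uniformly random simple $d$-regular graph on $n$ nodes, where $dn$ is even and $n\to\infty$. The integers $k,L\ge1$ may depend on $n$. Put
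$$b=d-1,\qquad \Lambda=\log_b(n\ln n),\qquad \lambda_k=\sum_{\ell=3}^{2k+1}\frac{b^\ell}{2\ell}.$$
Let $\mathcal N_k(v)$ be the set of nodes within distance $k$ of $v$. The $k$-egonet is the subgraph it induces, rooted at $v$. We write $\mathbf A$ for the adjacency matrix, $\{\!\{\cdot\}\!\}$ for multisets, "whp" for "with probability $1-o(1)$", and "NB" for "non-backtracking".

Two observations explain the threshold. **Insight 1: The first layer counts twice.** Only an egonet that contains a cycle gets an exceptional color, and about $b^{2k}$ egonets do. Each later layer carries these colors $k$ steps further. A node therefore sees about $b^{(L+1)k}/n$ exceptional nodes. **Insight 2: Logarithmically many suffice.** If this number is much smaller than $\ln n$, many nodes see none, and their edges can be rewired unnoticed. If it is much larger, the positions of the exceptional nodes give every node its own signature.

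### 3.1 From Kernels to Colors

All nodes start with the same color $c^{(0)}$. Let $\mathrm{Sub}^{(l)}[u]$ be the $k$-egonet of $u$, colored by $c^{(l)}$.

**Definition 3.1 (Kernel).** A kernel is an isomorphism-invariant function $\mathsf{Emb}(v\mid\mathrm{Sub}[u])$ of a rooted colored egonet and one of its nodes. We require that it determine the color of $v$ after $3k+1$ rounds of 1-WL on the egonet with its root marked.

The weakest kernel is that 1-WL color itself. It models an injective MPNN, with the root mark supplied by the distance-to-centroid feature. The strongest is the *perfect kernel*, which returns the isomorphism type of $(\mathrm{Sub}[u],v)$.

**Definition 3.2 (AK and AK⁺).** A layer of AK computes the centroid and subgraph encodings
$$c^{(l+1)}_v=\Big(\mathsf{Emb}(v\mid \mathrm{Sub}^{(l)}[v]),\ \{\!\{\mathsf{Emb}(u\mid \mathrm{Sub}^{(l)}[v]):u\in\mathcal N_k(v)\}\!\}\Big).$$
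A layer of AK⁺ also records the context encoding $\{\!\{\mathsf{Emb}(v\mid \mathrm{Sub}^{(l)}[u]):u\in\mathcal N_k(v)\}\!\}$. The procedure *identifies* $G$ if every graph with the same histogram of $c^{(L)}$ is isomorphic to $G$.

With the strongest and weakest kernels, AK is the rooted form of Subgraph-1-WL and Subgraph-1-WL\*, respectively.

### 3.2 Theory: Radius–Depth Analysis

All statements hold for every kernel. Proofs are in the Appendix.

**Theorem 1.** *If $L\ge2$ and $(L+1)k-\Lambda\to+\infty$, then AK identifies $G$ with probability $1-e^{-\lambda_k}+o(1)$.*

**Theorem 2.** *If $L\ge2$ and $(L+1)k-\Lambda\to-\infty$, then AK identifies $G$ with probability $o(1)$.*

At $L=1$ the formula gives the radius of Mossel and Sun. For larger $L$, it is not enough that the receptive field $Lk$ reach their radius $\Lambda/2$. The two ends of the trade-off are as follows.

**Corollary 2.1.** *For fixed $L\ge2$, AK identifies $G$ whp if $b^k\gg(n\ln n)^{1/(L+1)}$, and fails whp if $b^k\ll(n\ln n)^{1/(L+1)}$.*

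**Corollary 2.2.** *For fixed $k$, the probability of identification tends to $0$ if $L-\Lambda/k\to-\infty$, and to $1-e^{-\lambda_k}$ if $L-\Lambda/k\to+\infty$.*

For $d=3$ the latter limit is about $0.736$ at $k=1$, about $0.9985$ at $k=2$, and above $1-10^{-9}$ at $k=3$.

## 4 Concrete Realization

The positive results use one explicit feature.

**Notation.** A *short circuit* is a closed walk of length between $1$ and $2k+1$ that never backtracks, including where its end meets its start. Let $\varphi(v)$ count the short circuits starting at $v$, and let $S=\{v:\varphi(v)>0\}$. Let $\tau_j$ be the coloring after $j$ rounds of 1-WL started from the indicator of $S$.

**Proposition 1.** *On simple $d$-regular graphs:*

*(a) for AK with $L\ge2$, the color $c_v^{(L)}$ determines $\tau_{(L-1)k-1}(v)$;*

*(b) for AK⁺, the color $c_v^{(L)}$ determines $(\mathbf A^j\varphi)(v)$ for all $j\le(2L-1)k-1$.*

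*The same colors also determine these quantities with any smaller radius in place of $k$.*

**Complexity Analysis.** At the threshold, AK computes $\Theta(Lnb^k)$ subgraph-node embeddings. This is of order $n^{3/2}\sqrt{\ln n}$ for one layer with the perfect kernel, and $n(n\ln n)^{1/(L+1)}$ for fixed $L\ge2$. For any fixed error probability, a constant radius and $O(n\ln n)$ embeddings suffice.

## 5 Improving Scalability: Context Encoding

The context encoding reuses embeddings that have already been computed. It lets information travel into the root of an egonet and out again within one layer. This route retains less structure, but the walk counts in Proposition 1(b) turn out to be enough.

**Theorem 3.** *Let $L\ge1$.*

*(a) If $(2L+1)k\ge\log_bn+10\sqrt{d\ln n}$, then AK⁺ identifies $G$ with probability $1-e^{-\lambda_k}+o(1)$.*

*(b) If $(2L+1)k-\Lambda\to-\infty$, then AK⁺ identifies $G$ with probability $o(1)$.*

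The table gives the critical egonet sizes, up to factors $n^{o(1)}$.

| Layers | 1 | 2 | 3 | fixed $L$ |
|---|---|---|---|---|
| AK | $n^{1/2}$ (Mossel & Sun, perfect kernel) | $n^{1/3}$ | $n^{1/4}$ | $n^{1/(L+1)}$ |
| AK⁺ | $n^{1/3}$ | $n^{1/5}$ | $n^{1/7}$ | $n^{1/(2L+1)}$ |

## 6 Conclusion

On random regular graphs, depth replaces radius at an exact rate. A stronger kernel does not change this rate, while the context encoding doubles the effective depth. Our results concern fixed degree and idealized injective aggregation, and the positive ones assume a marked root. For AK⁺ we leave open the position of the threshold within a window of width $O(\sqrt{\ln n})$.

## References

- B. Bollobás. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European J. Combin.*, 1980.
- B. Bollobás. Distinguishing vertices of random graphs. *Ann. Discrete Math.*, 1982.
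- B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.*, 1988.
- B. Bollobás, W. Fernandez de la Vega. The diameter of random regular graphs. *Combinatorica*, 1982.
- J. Feng, Y. Chen, F. Li, A. Sarkar, M. Zhang. How powerful are K-hop message passing graph neural networks. *NeurIPS*, 2022.
- F. Frasca, B. Bevilacqua, M. Bronstein, H. Maron. Understanding and extending subgraph GNNs by rethinking their symmetries. *NeurIPS*, 2022.
- M. Isaev, T. Makai, B. McKay, P. Prałat, J. Tan, M. Zhukovskii. Canonical labelling of random regular graphs. *ICALP*, 2026.
- L. Kučera. Canonical labeling of regular graphs in linear average time. *FOCS*, 1987.
- P. Li, Y. Wang, H. Wang, J. Leskovec. Distance encoding. *NeurIPS*, 2020.
- B. McKay, N. Wormald, B. Wysocka. Short cycles in random regular graphs. *Electron. J. Combin.*, 2004.
- E. Mossel, N. Ross. Shotgun assembly of labeled graphs. *IEEE Trans. Netw. Sci. Eng.*, 2019.
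- E. Mossel, N. Sun. Shotgun assembly of random regular graphs. arXiv:1512.08473, 2015.
- B. Rogozin. An estimate for concentration functions. *Theory Probab. Appl.*, 1961.
- B. Zhang, G. Feng, Y. Du, D. He, L. Wang. A complete expressiveness hierarchy for subgraph GNNs via subgraph Weisfeiler-Lehman tests. *ICML*, 2023.
- M. Zhang, P. Li. Nested graph neural networks. *NeurIPS*, 2021.
- L. Zhao, W. Jin, L. Akoglu, N. Shah. From stars to subgraphs: Uplifting any GNN with local structure awareness. *ICLR*, 2022.

## A Appendix

### A.1 Proof of Proposition 1

Let $a_\ell(v)$ count the closed NB walks of length $\ell$ at $v$. Let $\gamma_\ell(v)$ count those whose first and last edges differ. Set both to zero for $\ell\le2$. Then $\varphi=\sum_{\ell\le2k+1}\gamma_\ell$.

For $\ell\ge3$, the number $(\mathbf Aa_{\ell-2})(v)$ counts closed NB walks of length $\ell-2$ at neighbors $w$ of $v$. Classify them by whether neither, exactly one, or both of their first and last edges equal $wv$. This gives
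$$\mathbf Aa_{\ell-2}=(a_\ell-\gamma_\ell)+2\gamma_{\ell-2}+\big[(d-2)\gamma_{\ell-4}+(d-1)(a_{\ell-4}-\gamma_{\ell-4})\big].$$
By induction, $\varphi=\alpha+\mathbf A\beta$, where $\alpha$ and $\beta$ are fixed linear combinations of $a_3,\dots,a_{2k+1}$.

Closed walks of length at most $2k+1$ stay in the egonet of their start. So the root's color after $2k+1$ rounds of root-marked 1-WL determines $(\mathbf A^j)_{vv}$ for $j\le2k+1$. In a $d$-regular graph, NB walks of length $\ell$ are counted by a fixed polynomial of degree $\ell$ in $\mathbf A$. That color therefore determines $\alpha(v)$ and $\beta(v)$.

(a) One round of 1-WL started from $c^{(1)}$ determines $\varphi$. Each later layer simulates $k$ rounds.

(b) The value $\mathsf{Emb}(v\mid\mathrm{Sub}[u])$ determines $(\mathbf A^j)_{vu}$ for $j\le k$. It also determines the color of the root $u$ after $2k+1$ rounds. Summing over $u$, the first layer gives $\mathbf A^j\alpha$ and $\mathbf A^j\beta$ for $j\le k$. If $\psi$ is a function of $c^{(l)}$, the root's color in the next layer determines $(\mathbf A^i\psi)(u)$ for $i\le k$. Hence $c^{(l+1)}$ determines $\mathbf A^j\psi$ for $j\le2k$, and (b) follows.

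The same computations are available for any smaller radius. ∎

### A.2 Conditioning on the Short Cycles

**Conventions.** We assume $k\le0.34\log_bn$. This is automatic in the negative results. In the positive results, a larger $k$ may be replaced by $\lfloor0.34\log_bn\rfloor$. The hypotheses then still hold, Proposition 1 applies, and $e^{-\lambda_k}=o(1)$ for both radii. Passing to subsequences, we also assume that $k$ is constant or tends to infinity.

We use the configuration model, a uniform pairing of $dn$ half-edges. It is simple with probability bounded away from zero, and conditioned on this it has the law of $G$. The numbers of cycles of fixed lengths $\ell\ge3$ in $G$ are asymptotically independent Poisson variables with means $b^\ell/2\ell$ (Bollobás, 1980). Hence, in $G$,
$$\Pr(S=\emptyset)=e^{-\lambda_k}+o(1).\tag{1}$$
Distances and functions at a half-edge refer to its node. A ball of radius $j$ has at most $3b^j$ nodes.

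The *core* $\mathcal C$ is the set of edges that lie on short circuits. It determines $S$, $\varphi$, and whether the graph is simple. Let $q$ count the half-edges at $S$ that are not in $\mathcal C$.

Let $M\supseteq S$ be the set of nodes whose $k$-egonet is not a tree. A breadth-first tree shows that the following are equivalent:

- $v\in M$;
- there is a closed NB walk at $v$ of length between $1$ and $2k+1$;
- some cycle $C$ satisfies $\mathrm{dist}(v,C)+\lfloor|C|/2\rfloor\le k$.

Thus $|M|\le W:=\sum_{|C|\le2k+1}3|C|\,b^{k-\lfloor|C|/2\rfloor}$, and $W$ depends only on the core.

**Lemma 1.** *(a) Let $\rho=\lfloor0.35\log_bn\rfloor$. Whp every $\rho$-egonet has cycle rank at most $3$. For any fixed $j$, whp every $j$-egonet has cycle rank at most $1$.*

*(b) For each $\epsilon>0$ there is $\delta>0$ such that, with probability at least $1-\epsilon-o(1)$, we have $W\le b^{2k}/\delta$, and either $S=\emptyset$ or $q\ge\delta b^{2k}$.*

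*Proof.* (a) Exploring a $\rho$-egonet reveals $O(n^{0.35})$ pairs, each of which closes a cycle with probability $O(n^{-0.65})$. Four do so with probability $O(n^{-1.2})$. For fixed $j$, two do so with probability $O(n^{-2})$. Take a union bound over the roots.

(b) For $\ell=O(\ln n)$, the expected number of $\ell$-cycles is $(1+o(1))b^\ell/2\ell$. So $\mathbb EW=O(b^{2k})$, and Markov's inequality bounds $W$. For constant $k$, part (a) makes the core a disjoint union of cycles, so $q\ge|S|$, which suffices.

Now let $k\to\infty$ and $\ell=2k+1$, and let $X$ count the $\ell$-cycles. A second $\ell$-cycle meeting a given one consists of $j\ge1$ ears joined by possibly trivial arcs of the first. For each ear there are $O(\ell^3)$ choices of its end half-edges, its length and the following arc. Given these choices, the expected number of systems of ears is $O(b^\ell n^{-j})$. So the expected number of intersecting pairs is $O(\ell^3b^\ell/n)\,\mathbb EX=o(\mathbb EX)$. The expected number of ordered disjoint pairs is $(1+o(1))(\mathbb EX)^2$. By the inequalities of Chebyshev and Markov, whp there are at least $\mathbb EX/2$ disjoint $\ell$-cycles.

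Take five consecutive nodes on one of them. All short circuits through these nodes lie in the 2-core of one $(k+2)$-egonet. By (a), this 2-core has at most four nodes of degree above $2$. So one of the five nodes has a half-edge outside $\mathcal C$. Hence $q\ge\lfloor\ell/5\rfloor\,\mathbb EX/2=\Omega(b^{2k})$. ∎

Call a graph *sparse* if it satisfies (a) for a sufficiently large constant $j$. Call a core *typical* if it is simple and satisfies (b). Since $\epsilon$ is arbitrary, **we condition from now on on a fixed typical core**. Properties that hold whp, such as sparseness, are intersected with the events we bound and are never conditioned on. Implicit constants may depend on $d$ and $\delta$. A half-edge is *free* if its pair is neither in the core nor yet revealed.

**Lemma 2.** *Let $xy\notin\mathcal C$ and $zw$ be edges at distance more than $2k$, with $z,w\notin M$. Replacing them by $xz$ and $yw$ leaves the core unchanged.*

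*Proof.* Neither old edge is in the core, so no short circuit is destroyed. A new short circuit, suitably oriented, crosses a new edge towards $\{z,w\}$. Consider its segment from there until it next uses a new edge. This is an NB walk of length at most $2k$ on unchanged edges, so it ends in $\{z,w\}$. It is nonempty, because the circuit does not backtrack. By itself, or together with the old edge $zw$, it forms a closed NB walk of length at most $2k+1$ at $z$ or $w$. This contradicts $z,w\notin M$. ∎

**Lemma 3.** *There is $R=O(b^{2k})$ with the following property. Condition on any revealed pairs that leave $N\ge n^{0.8}$ free half-edges. A free half-edge $x$ is then paired with any given $y$ with probability at most $1/(N-R)$. In particular, its partner is within total variation distance $R/(N-R)$ of a uniform free half-edge.*

*Proof.* Take a completion containing $xy$. All but $R=O(W+b^{2k})$ free half-edges $z$, with their partners $w$, satisfy the hypotheses of Lemma 2. Each switch gives a completion with the same core. The original completion and $z$ can be recovered from the new partners of $x$ and $y$. This proves the first claim. The second follows by summing the excess over $1/N$. ∎

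### A.3 Exploring from the Core

Set $K=2d+1$, and choose $i_*$ with $b^{i_*}\ge80K$. Put $D=2i_*+2$ and $J=D+4$.

A *start* is a set $Z$ of $O(1)$ nodes, possibly with some revealed pairs inside $Z$. The *sources* are the nodes of $S\cup Z$. In stage $i=0,1,\dots$ we reveal, in any adaptive order, the partners of the free half-edges at distance $i$ from the sources. A *collision* occurs when the partner lies at a node that has already been reached.

Let $Y$ be a nonempty set of initially free half-edges at sources. Let $Y_t$ consist of the half-edges that are free before stage $t$ and whose node has a unique shortest path from the sources, this path having length $t$ and starting in $Y$. We put $Y_0=Y$. Call $Y$ *clear* if $|Y|>b^{i_*}$, or if no NB walk of length between $1$ and $D$ starting in $Y$ ends at a source.

Call $t$ *admissible* if $n\le b^{2k+2t}\le n^{1.005}$. In that case
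$$b^t\ge n^{0.16},\qquad b^{2k+t}\le n^{0.85}.$$
In particular, only $O(n^{0.85})$ nodes are reached through stage $t$.

We use the following standard bound, which follows by induction on the number of events. If the successive conditional probabilities of a sequence of events always sum to at most $\mu$, then
$$\Pr(\text{at least }j\text{ occur})\le\mu^j/j!.\tag{2}$$

**Lemma 4.** *The probability that $Y$ is clear and $|Y_t|<|Y|b^t/2$ for some admissible $t$ is $O(n^{-K})$.*

*Proof.* When a half-edge reaches a new node, call the other $b$ half-edges there its children. Let $X_i$ count the collisions in stage $i$ that involve a member of $Y_i$ or a child of one. Then $|Y_{i+1}|\ge b(|Y_i|-2X_i)$, so
$$\frac{|Y_t|}{|Y|b^t}\ge1-\sum_{i<t}\frac{2X_i}{|Y|b^i}.$$
By Lemma 3, the conditional probabilities of these collisions in stage $i$ sum to $O(|Y|b^in^{-0.15})$. By (2), the following hold outside an event of probability $O(n^{-K})$:

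- the stages with $|Y|b^i\le n^{0.05}$ have at most $10K$ such collisions in total;
- every later stage has $X_i\le|Y|b^in^{-0.02}$.

A collision counted by $X_i$ gives an NB walk of length at most $2i+2$ from $Y$ to a source. So if $Y$ is clear, then $X_i=0$ whenever $|Y|b^i\le b^{i_*}$. The sum is therefore at most $20K/b^{i_*}+o(1)<1/2$. ∎

Let $Y^S$ be the set of initially free half-edges at $S\setminus Z$. In an admissible stage $t$, we first process the free half-edges at distance $t$ from $Z$, which we call *$Z$-half-edges*. There are $O(b^t)$ of them, and none belongs to $Y^S_t$. Call this phase *calm* as long as it has produced at most $n^{0.01}$ collisions. Its collision probabilities sum to $O(b^{2k+2t}/n)=O(n^{0.005})$. By (2), it stays calm with probability $1-n^{-\omega(1)}$.

**Lemma 5.** *Let $t$ be admissible and $|Y^S_t|\ge\delta b^{2k+t}/4$. Let $g\ge0$ be an integer function, fixed before stage $t$, that on free half-edges is positive exactly at distance $t$ from $S$. Suppose the phase is calm so far. Suppose we next process a set $B$ of $m\ge n^{0.1}$ $Z$-half-edges, none of which has been paired except through a collision. Then, conditionally on the past, for every integer $s$,*
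$$\Pr\Big(\sum_{x\in B}g(\mathrm{partner}(x))=s\Big)=O\bigg(\sqrt{\frac{n}{m\,b^{2k+t}}}+\frac{m^2}n+n^{-0.15}\bigg).$$

*Proof.* By calmness, at least half of $B$ and half of $Y^S_t$ are still free. The other members of $B$ contribute a known amount. By Lemma 3, the remaining partners can be coupled with independent uniform samples from the currently free half-edges. The coupling fails with probability $O(m(m+R)/n)=O(m^2/n+n^{-0.15})$.

A sample has $g>0$ with some probability $p$, where $\Omega(b^{2k+t}/n)\le p\le1/2$. So no value of $g$ has probability above $1-p$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that a sum of $m'$ independent integer variables with this property takes each value with probability $O((m'p)^{-1/2})$. Apply it with $m'\ge m/2$. ∎

Call a node *plain* if its $D$-egonet is a tree that avoids $S$.

**Lemma 6.** *Let $G$ be sparse, with a nonempty typical core.*

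*(a) For every set $Z_0$ with $1\le|Z_0|\le2d$, some plain node $u$ has a unique shortest path to $Z_0$, and this path has length $J$. Moreover, $u$ has a half-edge $x_0$ such that all NB walks of length between $1$ and $D$ starting with $x_0$ end outside $\mathcal N_J(Z_0)$.*

*(b) Let $u$ be plain, $v\ne u$ and $\mathrm{dist}(v,S)>D$. For $Z=\{u,v\}$, the set $Y^S$ is clear, and so is $\{x_0\}$ for some half-edge $x_0$ at $u$.*

*(c) Suppose a coloring gives each plain node a color shared with no other node. After $J+1$ further rounds of 1-WL, its histogram determines $G$.*

*Proof.* (a) Put $J'=2(J+D)$ and fix $z\in Z_0$. For some $r\le2dJ'$, no node of $Z_0$ has distance from $z$ in $(r,r+J']$. The $(r+J')$-egonet of $z$ has at most one cycle. Let $O$ be that cycle, or $\{z\}$ if there is none. Choose $z_0\in Z_0$ farthest from $O$ within this egonet.

Since $d\ge3$, a branch hangs from $z_0$ away from $O$. It is a complete $b$-ary tree down to depth $J'$, and it contains no node of $Z_0$. For its nodes of depth at most $J'/2$, the path up to $z_0$ is the unique shortest path to $Z_0$.

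A breadth-first tree of the $\rho$-egonet of $z_0$ omits at most three edges, which have at most six endpoints. The branch has $b^3\ge8$ nodes at depth $4$. So one of them has none of these endpoints in its subtree. That subtree avoids the 2-core of the $\rho$-egonet, and hence avoids $S$ down to depth $\rho-k$. Take $u$ in this subtree at depth $J$, and let $x_0$ point downwards.

(b) Choose $x_0$ so that its branch in the $D$-egonet of $u$ avoids $v$. If $k\to\infty$, then $|Y^S|=q>b^{i_*}$. If $k$ is constant, the $(D+k)$-egonet of a node of $S$ has exactly one cycle. An NB walk leaving this cycle cannot meet $S$ within $D$ steps. It cannot meet $u$ or $v$ either.

(c) Suppose $z_1\ne z_2$ have equal colors after $J$ rounds. By (a), some plain node is within distance $J$ of exactly one of them. Its color is unique, which is a contradiction. So the coloring is discrete after $J$ rounds, and the next round lists the neighbors of every node. ∎

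### A.4 Proof of Theorem 1

We show that whp $G$ is identified if $S\ne\emptyset$. Appendix A.5 shows that whp it is not identified if $S=\emptyset$. The theorem then follows from (1).

Let $C$ be a large constant. Let $t$ and $h$ be the least integers with
$$b^{2k+2t}\ge Cn\ln n,\qquad b^h\ge9\ln n.$$
Then $t$ is admissible, and the hypothesis gives $2t+2+J\le(L-1)k-1$ for large $n$. Any graph with the same histogram as $G$ is $d$-regular. By Proposition 1(a) and Lemma 6(c), it suffices to show that plain nodes have unique $\tau_{2t+1}$-colors.

A node that shares its color with a plain node has distance more than $D$ from $S$. By Lemma 6(b) and a union bound over $O(n^2)$ choices, it suffices to prove the following.

**Claim.** *Fix distinct $u,v\notin S$ and a half-edge $x_0$ at $u$. Put $Z=\{u,v\}$ and $Y=\{x_0\}$. The probability that $Y$ and $Y^S$ are clear and $\tau_{2t+1}(u)=\tau_{2t+1}(v)$ is $O(n^{-3})$.*

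Run stages $0,\dots,t-1$. By Lemma 4 we may assume $|Y_t|\ge b^t/2$ and $|Y^S_t|\ge\delta b^{2k+t}/2$.

**Labeled trees.** Consider the tree of NB walks of length at most $t+1$ from a node. Label a leaf $1$ if it extends to an NB walk of length $2t+1$ ending in $S$, and $0$ otherwise. A 1-WL color determines the colored unfolding tree of the same depth. So $\tau_{2t+1}$ determines this labeled tree up to isomorphism.

Every walk of length $t$ that starts in $Z$ or ends in $S$ has been revealed. Take a leaf in the tree of $u$ or $v$, and let $x$ be the half-edge by which it begins its last step. If $x$ is already paired, the label is known. Otherwise $x$ is a $Z$-half-edge, and the label is $g(\mathrm{partner}(x))$, where $g$ is the indicator of distance exactly $t$ from $S$. By uniqueness of shortest paths, each member of $Y_t$ belongs to exactly one leaf of $u$ and to no leaf of $v$.

**Blocks.** Group the leaves into *blocks* according to their ancestor at depth $h+1$. The *count* of a block is the sum of its labels. There are $b^h$ blocks below $x_0$, each with $b^{t-h}$ leaves. Since $|Y_t|\ge b^t/2$, at least a third of them contain at least $b^{t-h}/4$ members of $Y_t$. Call these blocks *rich*.

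First process all $Z$-half-edges except the members of $Y_t$ in rich blocks. This determines the whole labeled tree of $v$. There are at most $(d!)^{3b^h}$ isomorphisms between the two unlabeled trees truncated at depth $h+1$. Fix one of them. It prescribes a count for every rich block.

Now process the rich blocks one at a time. Apply Lemma 5 to the members of $Y_t$ in the current block, so that $b^{t-h}/4\le m\le b^{t-h}$. We have
$$\frac{m\,b^{2k+t}}n\ge\frac C{36b},\qquad\frac{m^2}n=O\Big(\frac C{\ln n}\Big).$$
While the phase is calm, each block therefore attains its prescribed count with conditional probability $O(C^{-1/2})+o(1)$. Choose $C$ so that this is at most $e^{-1}(d!)^{-9}$. The probability that some isomorphism preserves all counts is then at most
$$(d!)^{3b^h}\big(e^{-1}(d!)^{-9}\big)^{b^h/3}+n^{-\omega(1)}=e^{-b^h/3}+n^{-\omega(1)}=O(n^{-3}).$$
This proves the Claim. ∎

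### A.5 Proof of Theorems 2 and 3(b)

It suffices to treat the perfect kernel. Put $T=(L-1)k$ for AK and $T=(2L-1)k$ for AK⁺. In both cases $T\ge k$, and the hypothesis says that
$$b^{T+2k}=o(n\ln n).\tag{3}$$

**Step 1: A switch far from $M$ is invisible.** Let $xy$ and $zw$ be edges at distance more than $2k$, and suppose $Q=\{x,y,z,w\}$ has distance more than $T$ from $M$. Form $G'$ by replacing them with $xz$ and $yw$. By Lemma 2, $G'$ is simple and has the same core. It also has the same set $M$, because the paths of length at most $k-\lfloor|C|/2\rfloor$ from a short cycle $C$ avoid $Q$. Distances to $Q$ agree in the two graphs.

Call a node *near* if it is within distance $k$ of $Q$. A near node has a tree egonet in both graphs. Every other egonet is unchanged. Call a color *default* if it is the color of the infinite $d$-regular tree at that layer. We show by induction that $c^{(l)}$ agrees in $G$ and $G'$ at every node, for all $l\le L$. Assume this for some $l<L$. Note that layer $0$ has only default colors.

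For AK, the non-default colors of layer $l$ lie within distance $(l-1)k\le T-k$ of $M$. So all nodes within distance $k$ of $Q$ are default. In the egonet of a near node, the subtree reached without using a switched edge is common to both graphs, and all other nodes are default. The two colored egonets are therefore isomorphic.

For AK⁺, the non-default colors lie within distance $(2l-1)k\le T-2k$ of $M$. So the egonet of a near node $u$ is entirely default, and $\mathsf{Emb}(v\mid\mathrm{Sub}[u])$ depends only on $\mathrm{dist}(u,v)$. Roots that are not near contribute identically in both graphs.

It remains to compare the number of near roots at each distance $j\le k$ from $v$. If $v$ is not near, its egonet is unchanged. If $v$ is near, both the size of its $j$-th sphere and the number of non-near nodes in that sphere are unchanged. So the context encodings agree. For the perfect kernel they determine the other two encodings.

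**Step 2: Whp $n^{1-o(1)}$ nodes have distance more than $T+1$ from $M$.** Reveal $M$ by exploring from each short cycle $C$ to depth $k-\lfloor|C|/2\rfloor$. This reveals only pairs inside $M$. Then explore breadth-first from $M$.

Let $U_i$ be the set of nodes at distance more than $i$ from $M$. Let $N_i$ count the free half-edges once all pairs with an end at distance less than $i$ are revealed. Put $\theta_i=d|U_i|/N_i$. Let $i_0$ be the largest integer with $3b^{i_0+2k}/\delta\le n/2$. Then $|U_{i_0}|\ge n/2$ and $\theta_{i_0}\ge1/2$, so we may assume $T+1>i_0$.

Suppose $|U_i|\ge n^{0.9}$ and $\theta_i^d\ge n^{-0.05}$. We claim that, with conditional probability $1-n^{-\omega(1)}$,
$$|U_{i+1}|=\Omega(\theta_i^d|U_i|),\qquad N_{i+1}=O(\theta_i|U_i|).\tag{4}$$
Both quantities are functions of the completed pairing, so we may use a different order of exposure for each.

For the first bound, repeat the following $\lfloor|U_i|/(4d+4)\rfloor$ times: choose an untouched node of $U_i$ and reveal its $d$ partners. Three quarters of $U_i$ remain untouched throughout. By Lemma 3, each partner lies at an untouched node of $U_i$ with probability at least $\theta_i/2$. If all $d$ do, the chosen node belongs to $U_{i+1}$. Chernoff's bound gives the estimate.

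For the second bound, note that $N_{i+1}$ is twice the number of edges inside $U_i$. The bound is trivial if $\theta_i\ge1/4$. Otherwise, reveal the partners of all half-edges at $U_i$. At least $N_i/2$ half-edges stay free, so each partner lies in $U_i$ with probability at most $3\theta_i$. Chernoff's bound applies again.

By (4), $\theta_{i+1}=\Omega(\theta_i^{\,b})$. By induction, both $\ln(1/\theta_{i_0+j})$ and $\ln(n/|U_{i_0+j}|)$ are $O(b^j)$. For $i_0+j\le T+1$, (3) gives $b^j=O(b^{T+2k}/n)=o(\ln n)$. So the assumptions of (4) persist, and $|U_{T+1}|=n^{1-o(1)}$.

**Step 3: Some invisible switch changes the graph.** The expected number of nodes on cycles of length at most $0.8\log_bn$ is $O(n^{0.8})$. Remove these nodes from $U_{T+1}$. Whp the remaining set $X$ still has size $n^{1-o(1)}$.

There is $\eta>0$ such that whp every set $U$ of at most $n/2$ nodes has at least $\eta|U|$ outgoing edges (Bollobás, 1988). As long as every component induced by $\mathcal N_s(X)$ has at most $n/2$ nodes, we get $|\mathcal N_{s+1}(X)|\ge(1+\eta/d)|\mathcal N_s(X)|$. So for some $s=o(\ln n)$ there is a component with more than $n/2$ nodes.

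This component contains some $x\in X$, and a node at distance at least $\log_b(n/6)$ from $x$. Being connected, it contains a node at distance exactly $\lfloor0.75\log_bn\rfloor$ from $x$. Hence some $z\in X$ satisfies
$$\ell:=\mathrm{dist}(x,z)=(0.75+o(1))\log_bn.$$
Fix a shortest path from $x$ to $z$, and choose edges $xy$ and $zw$ off this path. Since $\ell-2>2k$, Step 1 applies. The switch creates a cycle of length $\ell+1$. It destroys no cycle of that length, by the choice of $X$. So $G'\not\cong G$, although the two histograms agree. ∎

If $S=\emptyset$, then $M=\emptyset$, and Steps 1 and 3 apply for every $L$ without (3). This supplies the case $S=\emptyset$ of Theorems 1 and 3(a).

### A.6 Proof of Theorem 3(a)

Assume $S\ne\emptyset$. Let $t_0$ be the least admissible integer, and put $t_1=t_0+\lceil3\sqrt{K\ln n}\,\rceil$. All $t\in[t_0,t_1]$ are admissible. Since $6\sqrt K<10\sqrt d$, the hypothesis gives
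$$(2L-1)k-2t_1\to\infty.\tag{5}$$

**Claim.** *Fix a start with $|Y^S|\ge\delta b^{2k}/2$ and an integer vector $\sigma$ supported on $Z$. Let $Y=\{x_0\}$, where $x_0$ is a free half-edge at a node $u$ with $\sigma(u)\ne0$. The probability that $Y$ and $Y^S$ are clear and $\langle\sigma,\mathbf A^{2t+1}\varphi\rangle=0$ for all $t\in[t_0,t_1]$ is $O(n^{-K})$.*

*Proof.* Before stage $t$, the vectors $f=\mathbf A^t\sigma$ and $g=\mathbf A^t\varphi$ are known, and
$$\langle\sigma,\mathbf A^{2t+1}\varphi\rangle=\sum_{\text{half-edges }x}f(x)\,g(\mathrm{partner}(x)).$$
Every free half-edge with $f\ne0$ is a $Z$-half-edge, and $f=\sigma(u)$ on $Y_t$.

Stop the exploration if a growth bound of Lemma 4 fails or a phase ceases to be calm. The probability that this happens while both sets are clear is $O(n^{-K})$.

Otherwise, put $\mu=b^{2k+2t}/n\ge b^{2(t-t_0)}$, and choose $B\subseteq Y_t$ of size $\lceil b^t\mu^{-2/3}/2\rceil\ge n^{0.1}$. Process $B$ after all other $Z$-half-edges. The inner product vanishes for at most one value of $\sum_{x\in B}g(\mathrm{partner}(x))$. By Lemma 5, this has conditional probability $O(\mu^{-1/6})=O(b^{-(t-t_0)/3})$. Multiplying over the stages gives
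$$n^{o(1)}\,b^{-(t_1-t_0)^2/6}\le n^{-1.5K\ln2+o(1)}=O(n^{-K}).\qquad∎$$

**Constant $k$.** Apply the Claim with $Z=\{u,v\}$ and $\sigma=\mathbf 1_u-\mathbf 1_v$, for all distinct $u,v\notin S$. A node with the same sequence $((\mathbf A^j\varphi)(\cdot))_{j\le2t_1+1}$ as a plain node has distance more than $D$ from $S$. So by Lemma 6(b) and a union bound, whp each plain node has a unique sequence. By (5) and Proposition 1(b), layer $L-J-1$ determines these sequences. Lemma 6(c) finishes this case.

**Growing $k$.** We first show that whp no vector $\sigma_0\in\{-1,0,1\}^n$, with support $Z_0$ of size between $1$ and $2d$, satisfies
$$\langle\sigma_0,\mathbf A^j\varphi\rangle=0\quad\text{for all }j\le2t_1+J+1.\tag{6}$$
Fix $\sigma_0$, and reveal the pairs with an end at distance less than $J$ from $Z_0$. Put $Z=\mathcal N_J(Z_0)$ and $\sigma=\mathbf A^J\sigma_0$. Then $|Y^S|\ge q-O(1)\ge\delta b^{2k}/2$, which tends to infinity, so $Y^S$ is clear. If $G$ is sparse, Lemma 6(a) gives a node $u\in Z$ with $\sigma(u)=\pm1$, and a free half-edge $x_0$ at $u$ such that $\{x_0\}$ is clear. Sum the bound of the Claim over the $O(1)$ candidates for $x_0$ and the $O(n^{2d})$ vectors $\sigma_0$. The total is $O(1/n)$.

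Now let $H$ have the same histogram as $G$. Then $H$ is $d$-regular. Identify the two node sets by a color-preserving bijection. By (5) and Proposition 1(b), the vectors $s_j=\mathbf A^j\varphi$ are the same in both graphs for $j\le2t_1+J+2$. Hence, for every node $v$ and every $j\le2t_1+J+1$,
$$\sum_{w\sim_Gv}s_j(w)=s_{j+1}(v)=\sum_{w\sim_Hv}s_j(w).$$
The difference between the indicator vectors of the two neighborhoods of $v$ therefore satisfies (6), so it is zero. This holds for every $v$, and thus $H=G$. ∎
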